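# Group Solvability under Defection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini and Montagna showed that a group of learning agents can solve every class of countable structures whose members each satisfy a sentence of the context. We ask which classes can be solved by a group that goes on solving them when members leave. With a probability measure on the group, the answer does not depend on how many leave. A class can be solved by a group that survives the loss of any null set iff it can be solved by one in which every coalition of positive measure suffices, iff the problem has a **σ-compact presentation**. All elementary classes qualify, and so do all analytic classes of linear orders or Boolean algebras. The Archimedean ordered fields do not. With Baire category in place of measure, exactly the analytic classes qualify.

## 1 Introduction

In the paradigm $\mathbf{Gr}^\pi$ of [AM01], a group solves a class $\mathbf K$ of structures if any two members coordinate on a sentence of the context $\pi$, and each member can have each structure in $\mathbf K$ described to it by some partner. The first requirement passes to subsets of the group. The second does not, since the partner one needs may have left. Can a group be designed so that all its sizeable coalitions still solve the problem?

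Without defection, every problem whose context offers a true sentence for each structure is solvable [AM01, Theorem (69)]. With defection a real obstruction appears, and we show that there is only one:

(1) Robustness = group solvability + σ-compactness.

Section 2 makes (1) precise and Section 3 proves it. Section 4 decides the condition for several families of classes, Section 5 compares it with solvability by a single learner, and Section 6 treats Baire category. Section 7 shows that on uncountable problems robustness rules out the leadership strategies of [AM01]: pairs must describe structures that neither partner can compute. Earlier work is discussed in Section 8.

### 1.1 A Note on Notation

$N$ is the set of natural numbers. We write $x|_n$ for the first $n$ entries of a sequence $x$, $\sqsubseteq$ for the prefix relation, and $[s]$ for the set of infinite sequences extending $s$. Standard descriptive set theory is used as in [Kec95].

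## 2 The $\mathbf{Rob}^\pi$-Solvability Paradigm

### 2.1 Worlds

Fix a countable vocabulary $\mathcal L$ with equality $\doteq$, and variables $Var=\{v_i\mid i\in N\}$. Let $\mathcal L_{basic}$ be the set of literals, $\mathcal L_{sen}$ the set of sentences, and $SEQ$ the set of finite sequences of literals. Structures are countable. Throughout, $\mathbf K$ is a nonempty class of structures closed under isomorphism, and $\pi\subseteq\mathcal L_{sen}$ is a **context**. We say that $\pi$ **covers** $\mathbf K$ if each member of $\mathbf K$ satisfies some sentence in $\pi$.

An assignment $h:Var\to\mathrm{dom}(\mathcal A)$ is **complete** if it is onto. Any assignment can be made complete without changing it on a given finite set of variables. The literals true under a complete assignment form a **diagram** of $\mathcal A$, which determines $\mathcal A$ up to isomorphism. An **environment** for $\mathcal A$ is an infinite sequence whose range is a diagram of $\mathcal A$.

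We regard diagrams as points of the Cantor space of truth assignments to atomic formulas. The diagrams of models of a sentence form a Borel set, and isomorphism is an analytic relation on diagrams. Let $D(\mathbf K)$ be the set of diagrams of members of $\mathbf K$. We call $\mathbf K$ **analytic** if $D(\mathbf K)$ is analytic. For this it suffices that some analytic subset of $D(\mathbf K)$ contain a diagram of every member.

### 2.2 Agents and Dynamics

All our agents have background world $\mathbf K$, so we identify them with their abilities. An **agent** is thus a partial map from $SEQ$ to $\mathcal L_{basic}\times\mathcal L_{sen}$. The two components of a value are an **action** and a **guess**. Counting "undefined" as one more value, the set $\Lambda$ of agents is a countable product of countable discrete spaces, hence Polish.

Two agents play in rounds $m=0,1,\dots$. In round $m$, each is applied to the first $m$ actions of the other. We say that $\Psi$ **describes** $\mathcal A$ **to** $\Phi$ if the play is infinite and some tail of the sequence of $\Psi$'s actions is an environment for $\mathcal A$. The agents **$\pi$-coordinate** if there is $\theta\in\pi$ such that both guess $\theta$ in cofinitely many rounds, and each describes to the other a member of $\mathbf K$ satisfying $\theta$.

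### 2.3 Success

(2) DEFINITION: [AM01] A nonempty set $\Sigma\subseteq\Lambda$ **$\mathbf{Gr}^\pi$-solves** $\mathbf K$ (briefly, **solves** $\mathbf K$) if:

- (a) all $\Psi,\Phi\in\Sigma$ $\pi$-coordinate;
- (b) for all $\Phi\in\Sigma$ and $\mathcal A\in\mathbf K$, some $\Psi\in\Sigma$ describes $\mathcal A$ to $\Phi$.

A **population** is a pair $(\Sigma,\mu)$, where $\mu$ is a Borel probability measure on $\Lambda$ and $\Sigma$ is a $\mu$-measurable set of measure one. For example, the agents generated by a program from infinite sequences of coin tosses form a population. Subsets of $\Sigma$ are **coalitions**.

(3) DEFINITION: Let $(\Sigma,\mu)$ be a population such that $\Sigma$ solves $\mathbf K$.

- (a) It is **tolerant** if for every null set $Z$, some coalition disjoint from $Z$ solves $\mathbf K$.
- (b) It is **robust** if every measurable coalition of positive measure solves $\mathbf K$ after a suitable null set is removed from it.
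- (c) $\mathbf{Rob}^\pi$ is the collection of classes solved by robust populations.

Tolerance asks only that some group be left after a negligible loss. Robustness asks that almost all survivors form a group, even when 99% of the population has gone.

(4) DEFINITION: A **σ-compact presentation** of $(\mathbf K,\pi)$ is a countable family of pairs $(C_k,\theta_k)$, with $C_k\subseteq D(\mathbf K)$ compact and $\theta_k\in\pi$, such that:

- (a) every point of $C_k$ is a diagram of a model of $\theta_k$;
- (b) every member of $\mathbf K$ has a diagram in some $C_k$.

Call a Borel probability measure $\nu$ on $2^N$ **diffuse** if for $\nu$-almost every $x$ we have $\nu[x|_n]\le n^{-2}$ for all large $n$. Independent tosses of any nondegenerate coin give a diffuse measure. Here is our main result.

(5) THEOREM: The following are equivalent.

- (a) $\mathbf K$ is solved by a tolerant population.
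- (b) $\mathbf K\in\mathbf{Rob}^\pi$.
- (c) $\mathbf K$ is solved by a compact set of agents.
- (d) $(\mathbf K,\pi)$ has a σ-compact presentation.
- (e) There is a continuous injection $x\mapsto\Psi_x$ of $2^N$ into $\Lambda$ whose range solves $\mathbf K$ and is robust under the image of every diffuse measure.

By (e), the group can be designed without knowing the measure. It then also survives in many coalitions that are null for the fair coin.

(6) COROLLARY: Let $\Psi_x$ be as in (5)(e), and let $X\subseteq 2^N$ be a Borel set of positive Hausdorff dimension. Then some subset of $\{\Psi_x\mid x\in X\}$ solves $\mathbf K$.

*Proof:* By Frostman's lemma [Mat95, Ch. 8], $X$ carries a probability measure with $\nu[s]\le c\,2^{-\varepsilon|s|}$ for some $c,\varepsilon>0$ and all $s$. This measure is diffuse. ■

## 3 Robustness and Compactness

The proof of Theorem (5) takes four lemmas.

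### 3.1 Presentations from Groups

(7) LEMMA: Let $S\subseteq\Lambda$ be σ-compact. Suppose that all $\Psi,\Phi\in S$ $\pi$-coordinate, and that every member of $\mathbf K$ is described in some play between members of $S$. Then $(\mathbf K,\pi)$ has a σ-compact presentation.

*Proof:* Write $S$ as an increasing union of compact sets $S_m$. All plays within $S$ are infinite, and each move depends continuously on the pair of players. For $m,s,t\in N$ and $\theta\in\pi$, let $P(m,s,t,\theta)$ consist of the pairs $(\Psi,\Phi)\in S_m\times S_m$ whose play has the following properties.

- (i) From round $s$ on, $\Psi$ never acts both an atomic formula and its negation.
- (ii) Either $s=0$, or the literal complementary to $\Psi$'s action in round $s-1$ is acted by $\Psi$ in one of the rounds $s,\dots,t$.
- (iii) From round $t$ on, $\Psi$ guesses $\theta$.

These conditions are closed, so $P(m,s,t,\theta)$ is compact. Conditions (i) and (ii) imply that $s$ is the least number satisfying (i). Every pair from $S$ lies in one of these sets: take $s$ least, $\theta$ the limiting guess, and $m,t$ large.

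For a pair in $P(m,s,t,\theta)$, let $d$ be the set of $\Psi$'s actions from round $s$ on. Since $s$ is least, $d$ includes the range of every tail that is an environment. By (i) it equals that range. So $d$ is a diagram of the structure described by $\Psi$, which is a member of $\mathbf K$ satisfying $\theta$. Each atomic formula is decided in some round $\ge s$, so $d$ is a continuous function on $P(m,s,t,\theta)$. The images of these sets, labelled by $\theta$, form the presentation. ■

### 3.2 Groups from Tables

Let $I$ be $\{0,1\}$ or $N$. A **table** on $I^N$ is a continuous symmetric map $E$ from pairs of distinct points of $I^N$ to $D(\mathbf K)\times\pi$, with $\pi$ discrete, such that in each value $(d,\theta)$ the structure with diagram $d$ satisfies $\theta$.

Any table can be carried out by agents. Each spells out its name in the even rounds, using literals that are true everywhere. In the odd rounds they describe a default structure until their names are seen to differ, and then they start afresh.

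(8) LEMMA: For every table $E$ there is a homeomorphism $x\mapsto\Psi_x$ of $I^N$ onto a closed subset of $\Lambda$ such that all $\Psi_x,\Psi_y$ $\pi$-coordinate and, for $x\ne y$, both describe the structure given by $E(x,y)$.

*Proof:* Fix a value $(d^*,\theta^*)$ of $E$, an environment $e^*$ with range $d^*$, and an enumeration of $\mathcal L_{basic}$. Given $\sigma\in SEQ$, let $\tau$ be the longest string over $I$ such that $\sigma_{2i}$ exists and is $v_{\tau_i}\doteq v_{\tau_i}$ for every $i<|\tau|$. Call $\sigma$ **quiet** (for $x$) if $\tau\sqsubseteq x$. If $\sigma$ is not quiet, $E$ is defined throughout $R=[x|_{|\tau|}]\times[\tau]$. Define $\Psi_x(\sigma)$ as follows.

- (a) If $\sigma$ is not quiet and the sentence given by $E$ is constant on $R$, guess that sentence. Otherwise guess $\theta^*$.
- (b) If $|\sigma|=2i$, act $v_{x_i}\doteq v_{x_i}$.
- (c) If $|\sigma|=2i+1$ and $\sigma$ is quiet, act $e^*_i$.
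- (d) If $|\sigma|$ is odd and $\sigma$ is not quiet, act the first literal that belongs to all diagrams given by $E$ on $R$ and was not acted under this clause on a proper prefix of $\sigma$. Some $v_j\doteq v_j$ is always available.

Against itself, $\Psi_x$ enumerates $d^*$ and guesses $\theta^*$. Let $x\neq y$ and $E(x,y)=(d,\theta)$. In the play of $\Psi_x$ with $\Psi_y$ the inputs are eventually not quiet, and the rectangles $R$ shrink to $(x,y)$. From then on $\Psi_x$ acts only members of $d$. By continuity, each member of $d$ eventually belongs to all the diagrams on $R$, and so is acted under (d). Likewise the guesses settle on $\theta$. By symmetry the same holds for $\Psi_y$.

The value $\Psi_x(\sigma)$ depends on finitely many entries of $x$, so the map is continuous. By (b) it has a left inverse that extends continuously to $\Lambda$. Hence it is a homeomorphism onto a closed set. ■

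### 3.3 A Table for All Large Coalitions

We want each pair of names to determine a binary sequence, in such a way that almost every name in a large set obtains *every* sequence from a partner in that set. We extract one bit from each of a series of rapidly growing initial segments.

Put $n_0=0$ and $n_k=2^{\,n_{k-1}+k+4}$ for $k\geq1$. A **$k$-node** is a binary string of length $n_k$. Its **children** are the $(k+1)$-nodes extending it.

(9) LEMMA: For each $k\ge1$ there is a symmetric function $B_k$ from pairs of $k$-nodes to $\{0,1\}$ such that:

- (a) $B_k$ is not constant on any $U\times W$ with $|U|,|W|\ge 4n_k$;
- (b) for every $k$-node $u$ and $(k-1)$-node $t$, $B_k(u,\cdot)$ is not constant on the children of $t$.

*Proof:* Write $n=n_k$, so that $n\ge32$ and $n_{k-1}\le n/2$. Choose the values on unordered pairs, the diagonal included, by independent fair coins. If (a) fails, $B_k$ is constant on the product of two disjoint sets of size $2n$. This has probability at most
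$$\binom{2^n}{2n}^2\,2^{1-4n^2}\le \frac{2}{((2n)!)^2}<\frac12 .$$
A $(k-1)$-node has at least $2^{n/2}$ children, so (b) fails with probability at most $2^{2n}\cdot2^{1-2^{n/2}}<\frac12$. ■

For distinct $x,y\in2^N$, let $k(x,y)$ be the least $k$ with $x|_{n_k}\ne y|_{n_k}$, and put
$$F(x,y)=\big(B_j(x|_{n_j},y|_{n_j}) : j>k(x,y)\big)\in 2^N .$$
Both $k(\cdot,\cdot)$ and $F$ are symmetric and continuous. Call $X\subseteq2^N$ **self-sufficient** if for every $x\in X$ and all large $k$,
$$\{F(x,y)\mid y\in X,\ y\ne x,\ k(x,y)=k\}=2^N .$$
Any union of self-sufficient sets is self-sufficient.

(10) LEMMA: $2^N$ is self-sufficient. If $\nu$ is diffuse, every $\nu$-measurable $X\subseteq 2^N$ has a self-sufficient subset $X'$ with $\nu(X-X')=0$.

The idea is to expel the names that lack some partner. This may deprive other names of their partners, so expulsions can cascade. Lemma (9)(a) bounds the cost of the entire cascade.

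*Proof:* For compact $Y\subseteq2^N$, call a node $t$ **live** if $[t]$ meets $Y$. A **defect** of $Y$ at level $k\geq 1$ is a pair $(t,u)$, where $t$ is a live $(k-1)$-node, $u$ is a live $k$-node, and $B_k(u,\cdot)$ is constant on the live children of $t$.

Suppose that $Y$ has no defect at any level $\ge k_0$. We claim that $Y$ is self-sufficient. Let $x\in Y$, $k\ge k_0$ and $z\in2^N$. The node $x|_{n_{k-1}}$ has at least two live children, so it has a live child $t_k\ne x|_{n_k}$. For $j>k$, choose a live child $t_j$ of $t_{j-1}$ with $B_j(x|_{n_j},t_j)=z_{j-k-1}$. Then $y=\bigcup_j t_j$ lies in $Y$, with $k(x,y)=k$ and $F(x,y)=z$. This proves the claim. By (9)(b), it applies to $Y=2^N$.

Now let $X$ be measurable and $\varepsilon>0$. By diffuseness and inner regularity, there are $k_0\geq 1$ with $2^{1-k_0}<\varepsilon$ and a compact $Y_0\subseteq X$ with $\nu(X-Y_0)<\varepsilon$, such that $\nu[u]\le n_k^{-2}$ whenever $k\ge k_0$ and $u$ is a $k$-node live for $Y_0$.

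If $Y_i$ has no defect at a level $\ge k_0$, put $Y_{i+1}=Y_i$. Otherwise take a defect $(t,u)$ at the least such level $k$.

*Case 1:* $t$ has at least $4n_k$ live children. Obtain $Y_{i+1}$ by deleting $[u]$.

*Case 2:* $t$ has fewer live children. Obtain $Y_{i+1}$ by deleting $[w]$ for every live child $w$ of $t$.

In both cases, charge the deleted $k$-nodes to $t$. Let $Y=\bigcap_iY_i$.

Each step at level $k$ kills a live $k$-node, so each level is treated finitely often. By compactness, a node is live for $Y$ iff it is live for every $Y_i$. A defect of $Y$ at a level $k\ge k_0$ would therefore be a defect of all late $Y_i$, and some level $\le k$ would be treated infinitely often. So $Y$ has no such defect, and is self-sufficient.

It remains to count the nodes charged to a fixed $(k-1)$-node $t$. Case 2 occurs for $t$ at most once and charges fewer than $4n_k$ nodes. If Case 1 occurs for $t$, let $W$ be the set of live children of $t$ at its last occurrence. Then $|W|\ge4n_k$. Since the set of live children only shrinks, $B_k(u,\cdot)$ is constant on $W$ for every $u$ charged to $t$ under Case 1. By (9)(a), there are fewer than $4n_k$ such $u$ for each of the two constant values. So fewer than $12n_k$ nodes are charged to $t$, and
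$$\nu(Y_0-Y)\le\sum_{k\ge k_0}2^{n_{k-1}}\cdot12n_k\cdot n_k^{-2}=\sum_{k\ge k_0}12\cdot2^{-k-4}<\varepsilon .$$
Thus $\nu(X-Y)<2\varepsilon$. Let $X'$ be the union of the sets $Y$ obtained for $\varepsilon=1,\frac12,\frac13,\dots$. ■

*Proof of Theorem (5):* Clearly (e) implies (b) and (c), and (b) implies (a). Lemma (7) shows that (c) implies (d).

Assume (a), witnessed by $(\Sigma,\mu)$. By inner regularity there is a σ-compact $S\subseteq\Sigma$ with $\mu(\Sigma-S)=0$. Some subset of $S$ solves $\mathbf K$, so Lemma (7) applies to $S$ and gives (d).

Assume (d). List the nonempty pieces of the presentation as $(C_k,\theta_k)$, $k\ge1$, each appearing infinitely often. Choose continuous surjections $g_k:2^N\to C_k$, and apply Lemma (8) to the table
$$E(x,y)=\big(g_{k(x,y)}(F(x,y)),\ \theta_{k(x,y)}\big).$$
Let $X$ be nonempty and self-sufficient, let $x\in X$, and let $\mathcal A\in\mathbf K$. For arbitrarily large $k$, some $g_k(z)$ is a diagram of $\mathcal A$. Hence for some $y\in X$ the agent $\Psi_y$ describes $\mathcal A$ to $\Psi_x$. So $\{\Psi_x\mid x\in X\}$ solves $\mathbf K$, and (e) follows from Lemma (10). ■

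(11) *Remark:* If $\mathbf K$ has four nonisomorphic members, "diffuse" cannot be weakened to "atomless" in (5)(e). Colour a pair $x<y$ (in the lexicographic order) by which of the four, if any, each of $\Psi_x,\Psi_y$ describes to the other. Galvin's theorem [Kec95, 19.7] says that a finite colouring of pairs with the Baire property is constant on the pairs from some Cantor set. Within that set, at most three of the four structures are described to a given agent: one by smaller names, one by larger names, and one by itself. Every Cantor set carries an atomless probability measure.

## 4 Solvable and Unsolvable Problems

By Theorem (5), a class in $\mathbf{Rob}^\pi$ is analytic and covered by $\pi$. We now examine when the converse holds.

(12) PROPOSITION: Let $\pi$ cover $\mathbf K$. If $\mathbf K$ has countably many isomorphism types, or is the class $MOD(T)$ of models of a first-order theory, then $\mathbf K\in\mathbf{Rob}^\pi$.

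*Proof:* In the first case, use singletons as the sets $C_k$. In the second, list all formulas of the form $\exists u_i\varphi_i$. Choose distinct variables $w_i$ of odd index such that $w_i$ does not occur in the first $i+1$ of these formulas. Let $H$ be the set of all formulas $\exists u_i\varphi_i\to\varphi_i(w_i/u_i)$.

For $\theta\in\pi$, the maximal consistent sets of formulas that include $T\cup\{\theta\}\cup H$ form a compact set. By Henkin's construction, the literals in each form a diagram of a model of $T\cup\{\theta\}$. Let $C_\theta$ be the compact set of these diagrams. Every model of $T\cup\{\theta\}$ has a diagram in $C_\theta$: map the variables other than the $w_i$ onto its domain, and then choose values for $w_0,w_1,\dots$ in turn so as to satisfy $H$. ■

(13) PROPOSITION: The following analytic classes are not in $\mathbf{Rob}^\pi$ for any $\pi$.

- (a) The Archimedean ordered fields.
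- (b) The graphs $\mathcal G_f$ for $f\in N^N$, where $\mathcal G_f$ is the disjoint union of cycles of lengths $\langle n,f(n)\rangle+3$, $n\in N$, and $\langle\cdot,\cdot\rangle$ is a pairing function.

*Proof:* (a) An Archimedean ordered field embeds uniquely in the reals. So each diagram $d$ assigns a real $\rho_i(d)$ to $v_i$. Comparisons of $v_i$ with a rational are expressed by atomic formulas. Hence $\rho_i$ is continuous on $D(\mathbf K)$, and $\rho_i^{-1}(q)$ is clopen there for every rational $q$. For compact $C\subseteq D(\mathbf K)$, it follows that $\rho_i(C)$ is compact and has no rational as an accumulation point, so it is nowhere dense. Given countably many such $C$, Baire's theorem yields a real $r$ outside all the sets $\rho_i(C)$. Then $\mathbb Q(r)$ has no diagram in any of these $C$.

(b) The function $f$ depends continuously on the diagram of $\mathcal G_f$, and $N^N$ is not σ-compact. ■

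Both examples rely on a rich supply of existential information. The **existential type** of a tuple is the set of existential formulas it satisfies. Say that $\mathbf K$ has **well-quasi-ordered types** if for each $n$, every set of existential types of $n$-tuples from members of $\mathbf K$ has a finite subset $M$ such that each type in the set includes a type in $M$.

(14) THEOREM: Let $\mathbf K$ be analytic with well-quasi-ordered types. Then some compact subset of $D(\mathbf K)$ contains a diagram of every member of $\mathbf K$. Consequently, $\mathbf K\in\mathbf{Rob}^\pi$ whenever $\pi$ covers $\mathbf K$.

Informally, a member of $\mathbf K$ is specified by infinitely many natural numbers, whereas compactness allows only finitely many options at each step. We let a large number be specified by waiting for a long time. The wait may never end, so meanwhile we copy a proxy structure from $\mathbf K$. A proxy of minimal existential type commits us to nothing that the intended structure cannot satisfy.

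*Proof:* Let $g:N^N\to D(\mathbf K)$ be a continuous surjection, with $g(z)$ the diagram of $\mathcal A_z$ under $h_z$. A **promise** is a pair $P=(s,u)$, where $s$ is a finite sequence of numbers and $u$ is a finite partial map from $Var$ to $Var$. Put $V(P)=\mathrm{dom}(u)\cup\{v_{|s|}\}$. A promise $(s',u')$ **advances** $P$ if $s'$ extends $s$ by one entry, $u'$ extends $u$, and $\mathrm{dom}(u')=V(P)$. Fix enumerations of the promises and of the atomic formulas.

For a finite set $\sigma$ of literals, a **realization** of $(P,\sigma)$ is a pair $(z,h)$ such that $s\sqsubseteq z$, $h$ is a complete assignment to $\mathcal A_z$ satisfying $\sigma$, and $h(v)=h_z(u(v))$ for all $v\in\mathrm{dom}(u)$. Its **type** is the existential type of $h$ restricted to $V(P)$.

Suppose that $((s,u),\sigma)$ has a realization. We **open** it as follows. Let $w$ be the first variable occurring neither in $\sigma$ nor in $\mathrm{dom}(u)$, and put $P=(s,u\cup\{w\mapsto v_{|s|}\})$. Any realization of $((s,u),\sigma)$ can be changed into a realization of $(P,\sigma)$ with the same $z$. By hypothesis, we can fix a finite set $M$ of realizations of $(P,\sigma)$ such that the type of every realization includes the type of a member of $M$. The result of the opening is the finite set of **states** $(P,\sigma,m)$ with $m\in M$. We call $m$ the **proxy**.

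We build a finitely branching forest of states. Its roots, at depth 0, come from opening $((\emptyset,\emptyset),\emptyset)$. Given a state $(P,\sigma,m)$ at depth $t$, obtain $\sigma^+$ by adding to $\sigma$ the $t$th atomic formula or its negation, whichever $m$ satisfies. The successors of the state are:

- (a) the state $(P,\sigma^+,m)$, which we call *waiting*;
- (b) the states obtained by opening $(P',\sigma^+)$, where $P'$ is among the first $t$ promises, $P'$ advances $P$, and $(P',\sigma^+)$ has a realization.

Along each infinite branch, the sets $\sigma$ add up to a truth assignment $d$. The set $C$ of all these $d$ is compact.

*Claim 1: $C\subseteq D(\mathbf K)$.* If a branch eventually only waits, $d$ is the diagram of its last proxy. Otherwise its promises converge to a point $z\in N^N$ and a map $u:Var\to Var$. Advancing makes $u$ total and opening makes it onto, so $h_z\circ u$ is complete. Let $\beta\in d$, and let $\beta^u$ result from replacing each variable $v$ by $u(v)$. Every sufficiently late proxy $(z',h')$ satisfies $\beta$ and agrees with $h_{z'}\circ u$ on the variables of $\beta$. Hence $\beta^u\in g(z')$. These $z'$ converge to $z$, so $\beta^u\in g(z)$. Thus $d$ is the diagram of $\mathcal A_z$ under $h_z\circ u$.

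*Claim 2: every $\mathcal A_z$ has a diagram in $C$.* Fix $z$. We follow a branch on which, at each state $(P,\sigma,m)$, some realization $(z,h)$ of $(P,\sigma)$ has a type including that of $m$. By the choice of $M$, some root has this property.

Consider such a state. The formula obtained from $\bigwedge\sigma^+$ by existentially quantifying the variables outside $V(P)$ is in the type of $m$, hence in that of $(z,h)$. So $h$ can be changed outside $V(P)$ to realize $(P,\sigma^+)$. We may therefore wait as long as we like, keeping the property and keeping $h$ fixed on $V(P)$.

Since $h_z$ is onto, some promise $P'=(s',u')$ advancing $P$ has $s'\sqsubseteq z$ and $h_z\circ u'=h$ on $V(P)$. Wait until $P'$ is among the first $t$ promises. Then $(P',\sigma^+)$ has a realization with first component $z$, so one of the states obtained by opening it has the property again. Repeating this gives a branch whose promises converge to $z$. By the proof of Claim 1, it yields a diagram of $\mathcal A_z$.

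For the last sentence of the theorem, apply the first to each nonempty class $\mathbf K\cap MOD(\theta)$, $\theta\in\pi$, and use Theorem (5). ■

(15) COROLLARY: A class of linear orders, or of Boolean algebras, is in $\mathbf{Rob}^\pi$ iff it is analytic and covered by $\pi$.

*Proof:* To a tuple in a linear order, attach the sizes of the finitely many gaps it determines. To a tuple in a Boolean algebra attach, for each atom of the subalgebra it generates, the supremum of the sizes of partitions of that element into nonzero pieces. These numbers lie in $N\cup\{\infty\}$.

Suppose that two tuples satisfy the same literals, and each number of the first is at most the corresponding number of the second. Then every finite substructure containing the first tuple embeds in the other structure, sending the first tuple to the second. So the first existential type is included in the second. There are finitely many quantifier-free $n$-types, and finite powers of $N\cup\{\infty\}$ are well-quasi-ordered by Dickson's lemma. Theorem (14) applies. ■

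For instance, in any covering context the ill-founded linear orders are robustly solvable and the well-orders are not.

(16) *Remark:* Theorem (14) also has a topological consequence. Every analytic family of nonempty compact subsets of $2^N$ has the same homeomorphism types as some closed family in the hyperspace. Indeed, the algebras of clopen sets of its members form an analytic class, which has a compact set of representing diagrams. Send each diagram to its Stone space, viewed as a subset of $2^{Var}$. This map is continuous, because the Stone space meets a given clopen set iff a corresponding Boolean term is nonzero. Its image is the required family.

## 5 Comparison with $\mathbf{Ex}^\pi$

Recall that $\mathbf K\in\mathbf{Ex}^\pi$ if some learner from $SEQ$ to $\mathcal L_{sen}$ stabilizes, on every environment for every $\mathcal A\in\mathbf K$, to a sentence of $\pi$ true in $\mathcal A$. Let $\top$ be the context $\{\forall v_0\,v_0\doteq v_0\}$.

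The two paradigms are incomparable. The Archimedean ordered fields are in $\mathbf{Ex}^\top-\mathbf{Rob}^\top$. The linear orders, in the context "dense or not dense", are in $\mathbf{Rob}^\pi-\mathbf{Ex}^\pi$ by Proposition (12) and [AM01, Proposition (16)]. Nevertheless, individual solvability can be defined from robust solvability.

(17) THEOREM: Let $\mathbf K$ be analytic, and let each of its members satisfy exactly one sentence of $\pi$. The following are equivalent.

- (a) $\mathbf K\in\mathbf{Ex}^\pi$.
- (b) For every class $\mathbf K'$ of expansions of members of $\mathbf K$ to a countable vocabulary, $\mathbf K'\in\mathbf{Rob}^\top$ implies $\mathbf K'\in\mathbf{Rob}^\pi$.

*Proof:* Let the learner $\Psi$ witness (a), and let $C\subseteq D(\mathbf K')$ be compact. For $d\in C$, let $e(d)$ list the $\mathcal L$-literals of $d$ according to a fixed order of the atomic formulas. The sets $\{d\in C\mid \Psi(e(d)|_m)=\theta\text{ for all }m\ge n\}$, for $n\in N$ and $\theta\in\pi$, are compact and cover $C$. Each consists of diagrams of models of its $\theta$. So (b) follows from Theorem (5).

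Now suppose that (a) fails, and put $D_\theta=D(\mathbf K\cap MOD(\theta))$. We claim that some $D_\theta$ is not separated from $D(\mathbf K)-D_\theta$ by an $F_\sigma$ set. Otherwise there are closed sets $F_i$ covering $D(\mathbf K)$, and $\theta_i\in\pi$, with $F_i\cap D(\mathbf K)\subseteq D_{\theta_i}$. The learner who guesses $\theta_i$ for the least $i$ such that some point of $F_i$ agrees with the data would then witness (a).

The Kechris–Louveau–Woodin theorem [Kec95, 21.22] says that if an analytic set $A$ is not separated from a disjoint set $B$ by an $F_\sigma$ set, then there is a Cantor set $C\subseteq A\cup B$ in which $C\cap B$ is countable and dense. So there is a Cantor set $C\subseteq D(\mathbf K)$ with $C-D_\theta$ countable and dense in $C$. By Baire's theorem, $C\cap D_\theta$ is not σ-compact.

Add constants $c_i$. Let $\mathbf K'$ consist of the structures $(\mathcal A,h(v_0),h(v_1),\dots)$ with $h$ complete and the diagram of $\mathcal A$ under $h$ in $C$. Their diagrams under $h$ form a continuous image of $C$, so $\mathbf K'\in\mathbf{Rob}^\top$. Reading off the atomic sentences in the $c_i$ gives a continuous, isomorphism-invariant map from $D(\mathbf K')$ onto $C$. If $(\mathbf K',\pi)$ had a σ-compact presentation, the images of its pieces labelled $\theta$ would have union $C\cap D_\theta$. Hence $\mathbf K'\notin\mathbf{Rob}^\pi$. ■

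## 6 Defection in the Sense of Category

If coalitions are measured by Baire category, the compactness obstruction disappears.

(18) THEOREM: The following are equivalent.

- (a) $\mathbf K$ is analytic and covered by $\pi$.
- (b) $\mathbf K$ is solved by an analytic set of agents.
- (c) $\mathbf K$ is solved by a closed set $\Sigma$ of agents such that every coalition that has the Baire property and is nonmeagre in $\Sigma$ solves $\mathbf K$ after a suitable meagre set is removed from it.

*Proof:* Clearly (c) implies (b). Under (b), the diagrams enumerated by tails of plays within the group form an analytic set, and each structure described satisfies a sentence of $\pi$. This gives (a).

Assume (a). Through a bijection between $N$ and the finite sequences of numbers, read each $x\in N^N$ as a function $\hat x$ on such sequences. Let $x,y\in N^N$ first differ at $i$, with $x_i<y_i$. We use $x$ to decide which entries of $y$ to read:
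$$\ell_0=i+1,\qquad z_j=y_{\ell_j},\qquad \ell_{j+1}=\ell_j+2+\hat x(y|_{\ell_j+2}).$$
Thus each entry that is read is followed by one free entry, and then by a block whose length $x$ prescribes. Put $G(x,y)=G(y,x)=z$. The map $G$ is continuous, and $G(x,\cdot)$ is onto $N^N$ for every $x$.

List the sentences of $\pi$ that have a model in $\mathbf K$ as $\theta_k$, $k\in N$, allowing repetitions. Choose continuous surjections $g_k:N^N\to D(\mathbf K\cap MOD(\theta_k))$. Apply Lemma (8) to the table $E(x,y)=(g_{z_0}(z_1z_2\cdots),\theta_{z_0})$, where $z=G(x,y)$. The resulting closed set solves $\mathbf K$.

Let $X\subseteq N^N$ be nonmeagre with the Baire property, and let $O$ be a nonempty open set with $X\triangle O$ meagre. For a dense open set $U$ and a finite sequence $s$, put
$$W(U,s)=\{x\mid [s^\frown m^\frown w]\subseteq U\text{ for some }m\in N\text{ and some }w\text{ of length }\hat x(s^\frown m)\}.$$
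This set is open. It is dense because a finite prefix of $x$ leaves $\hat x(s^\frown m)$ undetermined for some $m$. Choose a countable family $\{U_j\mid j\in N\}$ of dense open sets, closed under all the operations $W(\cdot,s)$, whose intersection misses $X\triangle O$. Then $X'=O\cap\bigcap_jU_j$ is a nonempty subset of $X$, and $X-X'$ is meagre.

It suffices to find, for $x\in X'$ and $z\in N^N$, some $y\in X'$ with $G(x,y)=z$. Choose $i$ with $[x|_i]\subseteq O$, and let $s_0=x|_i{}^\frown(x_i+1)$. Given $s_j$, use $x\in W(U_j,s_j{}^\frown z_j)$ to choose $s_{j+1}=s_j{}^\frown z_j{}^\frown m^\frown w$ with $|w|=\hat x(s_j{}^\frown z_j{}^\frown m)$ and $[s_{j+1}]\subseteq U_j$. Then $y=\bigcup_js_j$ is as required. ■

So the Archimedean ordered fields can be solved by a group that is robust in the sense of category, but by no population that survives every loss of measure zero.

## 7 Leadership and Computability

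In this section the language is effectively presented, and agents are also used as oracles.

(19) PROPOSITION: Let a tolerant population $(\Sigma,\mu)$ solve $\mathbf K$. For all but countably many isomorphism types of $\mathcal A\in\mathbf K$, some coalition solves $\mathbf K$ although none of its members computes a diagram of $\mathcal A$.

*Proof:* Let $Z(e,\mathcal A)$ be the set of agents from which the $e$th oracle machine computes a diagram of $\mathcal A$. It is analytic, hence measurable. For fixed $e$, nonisomorphic structures give disjoint sets, so only countably many of these sets have positive measure. Apart from countably many types, $\bigcup_eZ(e,\mathcal A)$ is therefore null. Apply tolerance. ■

In the groups built for [AM01, Theorem (60)], the structure described in a play is supplied by the leader, who computes a diagram of it. If $\mathbf K$ has uncountably many isomorphism types, no measure makes such a group tolerant.

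For axiomatizable classes, a single coin-tossing program can take the place of the leaders.

(20) THEOREM: Let $T$ and $\pi$ be computably enumerable. Suppose that $\pi$ covers $MOD(T)$ and that some model of $T$ has a computable diagram. Then (5)(e) holds for $\mathbf K=MOD(T)$ with $\Psi_x$ computable from $x$, uniformly in $x$.

*Proof:* The functions $B_k$ can be found by exhaustive search, so $k(x,y)$ and $F(x,y)$ are computable from $x$ and $y$. Enumerate $\pi$ effectively as $\theta_1,\theta_2,\dots$, with infinite repetitions. Read $z\in2^N$ as a set of formulas. Call $z$ **$k$-good** if it is maximal consistent and includes $T\cup\{\theta_k\}\cup H$, with $H$ chosen effectively as in Proposition (12). If $z$ is not $k$-good, a search with oracle $z$ discovers this.

The agents signal their names as in Lemma (8), with a computable default environment and a default guess from $\pi$ true in that model. Once the names differ, they compute $k=k(x,y)$ and guess $\theta_k$. In the odd rounds they act the literals of $z=F(x,y)$ as these become known, and $v_0\doteq v_0$ when none is pending. In round $m$ they also run $m$ steps of the search on the known part of $z$. If it succeeds, they return permanently to the default guess and list the default environment from its beginning.

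Either both agents return to the default, or both describe the model of $T\cup\{\theta_k\}$ given by $z$. So they coordinate. For infinitely many $k$, a given model of $T$ arises from a $k$-good $z$. Hence every nonempty self-sufficient set of names gives a coalition that solves $MOD(T)$, and Lemma (10) finishes the proof. ■

Let $\mathbf{PA}_0$ be arithmetic with induction for bounded formulas, and let $\pi=\{\theta,\neg\theta\}$ be as in [AM01, Theorem (80)]. That theorem says that no group of computable agents solves $MOD(\mathbf{PA}_0)$, the reason being that nonstandard models are not computable. Yet no member of a successful group needs to compute one.

(21) COROLLARY: $MOD(\mathbf{PA}_0)$ is solved by a robust population in which no agent computes a diagram of any nonstandard model.

*Proof:* Apply Theorem (20) with the fair coin. A nonstandard model of $\mathbf{PA}_0$ has a nonstandard initial segment satisfying Peano arithmetic [McA82]. Some element of that segment codes a complete consistent extension of Peano arithmetic by its standard prime divisors, and any diagram of the model computes the coded set. The oracles that compute such an extension form a null set [JS72]. Remove the corresponding agents, and then a further null set as in (3)(b). What remains solves the class and is still robust. ■

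## 8 Final Notes

The agents, plays and Definition (2) are those of Agostini and Montagna [AM01]. So are the devices of signalling by literals $v_n\doteq v_n$ and of listing with infinite repetitions. Coordination in the limit goes back to Montagna and Osherson [MO99], and randomized coordinators are studied in [CJM+05]. Treating coalitions as measurable sets of agents follows Aumann [Aum64]. We know of no earlier treatment of defection in these paradigms. Our necessity proof uses the measurability of $\Sigma$, and we make no claim about nonmeasurable groups.

Lemma (9) is the probabilistic construction of Ramsey graphs due to Erdős [Erd47]. Extracting one bit per block from two weak sources is an idea of Chor and Goldreich [CG88]. The nearest classical relative of Lemma (10) is Steinhaus's theorem that the differences of a set of positive measure fill a neighbourhood of zero [Ste20]. There both points vary, whereas Definition (2)(b) requires all values with one point held fixed. Colourings that take every value on every uncountable set are constructed by Todorčević [Tod87]. By Galvin's theorem, these have no Borel counterpart on $2^N$.

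Definition (4) is an analogue, for countable structures, of the strongly compactifiable classes of compacta of Bartoš, Bobok, van Mill, Pyrih and Vejnar [BBM+19]. That paper and [Bar20] ask whether every analytic family of compacta has the homeomorphism types of a closed family. Remark (16) answers this positively for subsets of the Cantor space. The scarcity of existential information in linear orders and Boolean algebras was exploited, for another purpose, by Richter [Ric81].

The $F_\sigma$ criterion used in Theorem (17) is the standard topological account of identification in the limit; see [Kel96], and [BCS21] for related descriptive set theory on learning structures. The counting argument in Proposition (19) is familiar from work on degree spectra of positive measure; see [GMS13].
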